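\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathsf{K}}
\newcommand{\Ku}{\mathsf{K}_u}
\newcommand{\Kfu}{\mathsf{K4}_u}
\newcommand{\KH}{\mathsf{K}_{\mathcal H_2}}
\newcommand{\bp}{\boldsymbol{P}}
\newcommand{\AxP}{\mathit{AxP}}
\newcommand{\N}{\mathbb N}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fF}{\mathfrak F}

\title{A short proof of the undecidability of unification and admissibility
for modal logics between $\Ku$ and $\Kfu$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wolter and Zakharyaschev proved that unification and admissibility are
undecidable for every normal modal logic between $\Ku$ and $\Kfu$, the
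extensions of $\K$ and $\mathsf{K4}$ with the universal modality. We give a
short proof of this theorem. As in the original, Minsky machines are encoded in a
transitive frame, but here `adding one' is expressed by a single relativised
diamond, which can be applied to any formula. One calculation then verifies the
encoding, and no case analysis of machine instructions is needed. A further
paragraph proves their companion theorem for logics with two modal operators and
nominals. In both theorems one propositional variable suffices.
\end{abstract}

\noindent\textbf{Keywords:} unification, admissible rule, universal modality,
hybrid logic, undecidability.

\section{Introduction}

A formula $\varphi$ is \emph{unifiable} in a logic $L$ if $\sigma(\varphi)\in L$
for some substitution $\sigma$, and the \emph{unification problem} for $L$ asks
to recognise such formulas. A rule $\varphi_1,\dots,\varphi_m/\varphi$ is
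\emph{admissible} in $L$ if every substitution that takes all of its premises
into $L$ does the same to its conclusion. For consistent $L$, the rule
$\varphi/\bot$ is admissible just in case $\varphi$ is not unifiable. So
undecidability of unification carries over to the \emph{admissibility problem}.

Both problems are decidable for $\mathsf{K4}$, $\mathsf{S4}$ and $\mathsf{GL}$
\cite{Ryb}. Wolter and Zakharyaschev \cite{WZ} showed that they become undecidable
for all logics between $\K$ and $\mathsf{K4}$ with the universal modality, and
obtained a similar result for logics with nominals. Recently, Pawlowski
\cite{Paw} proved that unification is undecidable for $\K$ itself, using the word
problem for monoids and quasi-kernels of directed graphs. His countermodel is not
transitive, so that argument does not reach $\Kfu$. The only proof we know of that
covers the whole interval is the one in \cite{WZ}.

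\emph{The purpose of this paper is to give a simpler proof that unification and
admissibility are undecidable for every normal modal logic between $\Ku$ and
$\Kfu$.}

Most of the work in \cite{WZ} comes from the representation of numbers. A frame
with three infinite chains and eight auxiliary points is described by a
recursively defined family of formulas, one for each point. Four other formulas
stand for the unknown contents of the counters and their successors. It must then
be shown that the unifier makes the latter equivalent to suitable members of the
former family, and the types of instruction are examined one by one.

We use one auxiliary point and define only the chains, not their elements. If
$\Diamond_i$ is the diamond relativised to the $i$th chain, then the number $m$ is
written as $\Diamond_i^m\top$ and the term $x_i+m$ as $\Diamond_i^m p_i$. The
first point of the chain satisfying $\Diamond_i\varphi$ comes immediately after the
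first one satisfying $\varphi$, whatever $\varphi$ is. This one fact lets us tell
the chains apart, read the numerals and read the variables. Moreover, each step of
the machine is literally a substitution instance of the corresponding axiom.

The outline of the reduction is not new. Encoding a Minsky machine by three chains
and one point for each reachable configuration is Chagrov's method; see
\cite[Chapter~16]{CZ}. Obtaining machine steps by substituting iterated diamonds
also belongs to that method; Chen and Takahashi \cite{CT} do this explicitly in
tense logic, where the converse modality helps to separate the chains. Relativised
operators are a standard way of simulating several modalities by one
\cite{KW}, and are used in \cite{Paw} too. From \cite{WZ} we keep the shape of the
formula to be unified, the idea of a unifier that looks for the first missing
configuration, and the imitation of the universal modality by a nominal. Our
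contribution is the smaller encoding and its uniform verification.

Section~\ref{sec:u} contains the proof. In Section~\ref{sec:n} we adapt it to
nominals. The only results taken on trust are Facts~\ref{fact:compl}
and~\ref{fact:minsky}.

\section{Unification with the universal modality}\label{sec:u}

Formulas are built from propositional variables using $\top$, the Boolean
connectives and two boxes $\Box$ and $\forall$, whose duals are $\Diamond$ and
$\exists$. In a model based on a frame $(W,R)$, the operator $\Box$ ranges over
$R$-successors and $\forall$ over the whole of $W$. Thus, a Boolean combination of
formulas of the form $\exists\varphi$ has the same truth value at all points, and
we simply call it true or false in the model. The logic $\Ku$ is the least normal
bimodal logic containing the $\mathsf{S5}$ axioms for $\forall$ and
$\forall p\to\Box p$. Adding $\Box p\to\Box\Box p$ gives $\Kfu$.

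\begin{fact}[see \cite{GP}]\label{fact:compl}
Every formula valid in all frames belongs to $\Ku$. Every formula in $\Kfu$ is
valid in all transitive frames.
\end{fact}

\begin{theorem}\label{thm:u}
Let $L$ be a normal modal logic with $\Ku\subseteq L\subseteq\Kfu$. Then the
unification and admissibility problems for $L$ are undecidable.
\end{theorem}

We reduce from reachability for Minsky machines \cite{Min}, which we write as
rewriting systems. A \emph{configuration} is a triple
$\langle s,k,l\rangle\in\N^3$, consisting of a state and the contents of two
counters. An instruction incrementing the first counter is a rule
\[
\langle s,x_1,x_2\rangle\to\langle t,x_1+1,x_2\rangle,
\]
an instruction testing and decrementing it is a pair of rules
\[
\langle s,x_1+1,x_2\rangle\to\langle t,x_1,x_2\rangle,\qquad
\langle s,0,x_2\rangle\to\langle t',0,x_2\rangle,
\]
and symmetrically for the second counter. So a \emph{program} is a finite set of
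rules $u\to v$ between \emph{patterns}, that is, triples
$u=\langle u_0,u_1,u_2\rangle$ in which $u_0\in\N$ and, for $i=1,2$, the entry
$u_i$ is $m$ or $x_i+m$ with $m\in\N$. Configurations are the patterns without
variables. Note that both sides of a rule have the same variables. We write $u(z)$
for the value of $u$ at $(x_1,x_2)=z$. A \emph{step} leads from $u(z)$ to $v(z)$,
where $u\to v$ is a rule and $z\in\N^2$.

\begin{fact}[{\cite[Theorem~16.3]{CZ}}]\label{fact:minsky}
There are a program $\bp$ and a configuration $\fa$ such that the set $X$ of
configurations reachable from $\fa$ in zero or more steps of $\bp$ is undecidable.
\end{fact}

Fix such $\bp$, $\fa$ and $X$, numbering the states from $2$ upwards. The frame
$\fF=(W,R)$ of Fig.~\ref{fig} consists of a point $r$, three \emph{chains}
$A_i=\{a^i_j\mid j\in\N\}$, $i\le 2$, and a point $e(\fc)$ for each $\fc\in X$.
Its relation $R$ is the transitive closure of the arrows
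\begin{gather*}
r\to r,\qquad a^1_0\to r,\qquad a^2_0\to r,\qquad
a^1_0\to a^0_0,\qquad a^2_0\to a^0_1,\\
a^i_{j+1}\to a^i_j,\qquad e(s,k,l)\to a^0_s,\ a^1_k,\ a^2_l .
\end{gather*}
Each point $w$ sees a finite initial segment $\{a^i_j\mid j\le h_i(w)\}$ of $A_i$,
where $h_i(w)=-1$ if the segment is empty. The values are as follows:
\begin{equation}\label{table}
\begin{array}{c|ccccc}
w & r & a^0_j & a^1_j & a^2_j & e(s,k,l)\\[2pt] \hline
h_0(w) & -1 & j-1 & 0   & 1   & s\ge 2\\
h_1(w) & -1 & -1  & j-1 & -1  & k\\
h_2(w) & -1 & -1  & -1  & j-1 & l
\end{array}
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,yscale=0.95]
\node (r)   at (0,2.1)   {$r$};
\node (a00) at (0,1.2)   {$a^0_0$};
\node (a01) at (0,0)     {$a^0_1$};
\node (a10) at (-3,0)    {$a^1_0$};
\node (a20) at (3,0)     {$a^2_0$};
\node (a0s) at (0,-1.5)  {$a^0_s$};
\node (a1k) at (-3,-1.5) {$a^1_k$};
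\node (a2l) at (3,-1.5)  {$a^2_l$};
\node (e)   at (0,-2.8)  {$e(s,k,l)$};
\draw[->] (r) to[loop above] (r);
\draw[->] (a01) -- (a00);
\draw[->] (a10) -- (r);
\draw[->] (a20) -- (r);
\draw[->] (a10) -- (a00);
\draw[->] (a20) -- (a01);
\draw[->,dashed] (a0s) -- (a01);
\draw[->,dashed] (a1k) -- (a10);
\draw[->,dashed] (a2l) -- (a20);
\draw[->] (e) -- (a0s);
\draw[->] (e) -- (a1k);
\draw[->] (e) -- (a2l);
\end{tikzpicture}
\caption{The transitive frame $\fF$. Dashed arrows are segments of the chains.}
\label{fig}
\end{figure}

Next we introduce variable-free formulas $\kappa_i$, intended to define the chains
$A_i$, together with the abbreviations
\[
\Diamond_i\varphi=\Diamond(\kappa_i\wedge\varphi),\qquad
\nu_i(\varphi)=\Diamond_i\varphi\wedge\neg\Diamond_i\Diamond_i\varphi .
\]
Let $\rho=\Diamond\top\wedge\Box\Diamond\top$ and put, in this order,
\[
\kappa_0=\neg\Diamond\rho,\qquad
\kappa_1=\Diamond\rho\wedge\nu_0(\top),\qquad
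\kappa_2=\Diamond\rho\wedge\nu_0(\Diamond_0\top).
\]
A pattern $u$ is represented by the formula
\[
\varepsilon(u)=\exists\bigwedge_{i\le2}\nu_i(\hat u_i),\qquad\text{where}\quad
\hat u_i=\begin{cases}
\Diamond_i^m\top & \text{if } u_i=m,\\
\Diamond_i^m p_i & \text{if } u_i=x_i+m.
\end{cases}
\]
Finally, for a configuration $\fb$, let
\[
\AxP=\bigwedge_{(u\to v)\in\bp}\big(\varepsilon(u)\to\varepsilon(v)\big),\qquad
\psi(\fb)=\big(\AxP\wedge\varepsilon(\fa)\big)\to\varepsilon(\fb).
\]

Given a model based on $\fF$, denote by $|\varphi|_i$ the least $j$ such that
$a^i_j\models\varphi$, or $\infty$ if there is none. As usual, $\infty+m=\infty$.

\begin{lemma}\label{lem:read}
Take any model based on $\fF$ and let $z=(|p_1|_1,|p_2|_2)$. Then, for every
pattern $u$, the formula $\varepsilon(u)$ is true iff $u(z)\in X$.
\end{lemma}

\begin{proof}
Suppose that $\kappa_i$ is true exactly on $A_i$. Then
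$w\models\Diamond_i\varphi$ iff $h_i(w)\ge|\varphi|_i$. Since $h_i(a^i_j)=j-1$, it
follows that, for all $\varphi$ and $w$,
\begin{equation}\label{count}
|\Diamond_i\varphi|_i=|\varphi|_i+1,\qquad\text{and so}\qquad
w\models\nu_i(\varphi)\ \text{ iff }\ h_i(w)=|\varphi|_i .
\end{equation}

The supposition holds for $i=0$. Indeed, every point other than $r$ either is the
dead end $a^0_0$ or sees it. So $\rho$ is true only at $r$, and the points that do
not see $r$ are those of $A_0$. We may therefore use \eqref{count} for $i=0$. As
$|\top|_0=0$, it shows that, for $i=1,2$, the formula $\kappa_i$ is true exactly at
the points $w\notin A_0$ with $h_0(w)=i-1$. By \eqref{table}, these form $A_i$.
Thus \eqref{count} holds for all $i\le2$.

By \eqref{count}, $|\hat u_i|_i$ is the $i$th entry of $u(z)$, and
$\varepsilon(u)$ is true iff $u(z)=\langle h_0(w),h_1(w),h_2(w)\rangle$ for some
$w$. The entries of $u(z)$ are not negative, so by \eqref{table} this means that
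$u(z)\in X$.
\end{proof}

\begin{lemma}\label{lem:red}
If $\Ku\subseteq L\subseteq\Kfu$, then $\fb\in X$ iff $\psi(\fb)$ is unifiable in
$L$.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ Let $\fb\notin X$. Take any model based on $\fF$, with $z$ as in
Lemma~\ref{lem:read}. By that lemma, $\varepsilon(\fa)$ is true and
$\varepsilon(\fb)$ is false. If $u\to v$ is a rule and $\varepsilon(u)$ is true,
then $u(z)\in X$. In particular, the variables of the rule have finite values, so
a step leads from $u(z)$ to $v(z)$. Hence $v(z)\in X$, and $\varepsilon(v)$ is
true. This shows that $\AxP$ is true. So $\psi(\fb)$ is false in $\fF$ under
\emph{every} valuation, and therefore so are all its substitution instances. As
$\fF$ is transitive, none of them belongs to $\Kfu$.

\smallskip
$(\Rightarrow)$ Let $\fa=\fc_0,\fc_1,\dots,\fc_\ell=\fb$ be a computation. For
$j<\ell$, choose a rule $u\to v$ and $z=(z_1,z_2)\in\N^2$ with $\fc_j=u(z)$ and
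$\fc_{j+1}=v(z)$, and put $\sigma_j(p_i)=\Diamond_i^{z_i}\top$ for $i=1,2$. The
substitution $\sigma_j$ turns $\Diamond_i^mp_i$ into $\Diamond_i^{m+z_i}\top$, so
\begin{equation}\label{inst}
\varepsilon(\fc_j)\to\varepsilon(\fc_{j+1})\quad\text{is a conjunct of}\quad
\sigma_j(\AxP).
\end{equation}
Now define
\begin{equation}\label{unifier}
\delta_j=\varepsilon(\fc_0)\wedge\dots\wedge\varepsilon(\fc_j)\wedge
\neg\varepsilon(\fc_{j+1}),\qquad
\sigma(p_i)=\bigvee_{j<\ell}\big(\delta_j\wedge\sigma_j(p_i)\big).
\end{equation}
The formulas $\varepsilon(\fa)$ and $\varepsilon(\fb)$ have no variables. Consider
any model, on any frame, in which the first is true and the second false. Exactly
one $\delta_j$ is true in it. For this $j$, the formulas $\sigma(p_i)$ and
$\sigma_j(p_i)$ hold at the same points, so $\sigma(\AxP)$ has the same truth
value as $\sigma_j(\AxP)$, which is false by \eqref{inst}. Hence
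$\sigma(\psi(\fb))$ is valid in all frames, and so belongs to $\Ku$.
\end{proof}

Since $\psi(\fb)$ is computable from $\fb$, and $\psi(\fb)/\bot$ is admissible in
$L$ iff $\psi(\fb)$ is not unifiable in $L$, Theorem~\ref{thm:u} follows from
Lemma~\ref{lem:red} and Fact~\ref{fact:minsky}.

\begin{remark}\label{rem:one}
One variable is enough. Let $\psi'(\fb)$ be $\psi(\fb)$ with both $p_1$ and $p_2$
replaced by $p$. If $\fb\notin X$, then $\psi'(\fb)$ is not unifiable in $L$,
because its instances are instances of $\psi(\fb)$. If $\fb\in X$, substitute
\[
\theta=\big(\kappa_1\wedge\sigma(p_1)\big)\vee\big(\kappa_2\wedge\sigma(p_2)\big)
\]
for $p$. The formulas $\kappa_1$ and $\kappa_2$ are incompatible, as they have the
conjuncts $\neg\Diamond_0\Diamond_0\top$ and $\Diamond_0\Diamond_0\top$,
respectively. So $\kappa_i\wedge\theta$ is equivalent to
$\kappa_i\wedge\sigma(p_i)$. Since $p_i$ occurs in $\psi(\fb)$ only within
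$\kappa_i\wedge p_i$, the resulting formula is equivalent in all models to
$\sigma(\psi(\fb))$.
\end{remark}

\section{Unification with nominals}\label{sec:n}

In the language $\mathcal H_2$, the operator $\forall$ is replaced by an ordinary
box $\Box_h$, interpreted by the second relation of a frame $(W,R,S)$. There are
also \emph{nominals}: atoms that are true at exactly one point and are not
affected by substitutions. Following \cite{WZ}, we write $\KH$ for the set of
formulas valid in all frames, and $\KH\oplus45$ for the set of formulas valid in
all frames in which $R$ is transitive and $S=W\times W$.

\begin{theorem}\label{thm:n}
Let $L$ be a logic with $\KH\subseteq L\subseteq\KH\oplus45$. Then the unification
and admissibility problems for $L$ are undecidable.
\end{theorem}

\begin{proof}
Fix a nominal $n$, and read $\exists\varphi$ in all the formulas above as
$\Diamond_h(n\wedge\Diamond_h\varphi)$. Let $d$ be the resulting modal depth of
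$\AxP$, and put
\[
\boxdot\varphi=\Box\varphi\wedge\Box_h\varphi,\qquad
\chi(\fb)=\Big(\bigwedge_{m\le d}\boxdot^m\Diamond_h n\Big)\to\psi(\fb).
\]
It suffices to show that $\fb\in X$ iff $\chi(\fb)$ is unifiable in $L$.

\smallskip
$(\Leftarrow)$ Let $\fb\notin X$, and expand $\fF$ with $S=W\times W$. Under any
valuation, $\Diamond_hn$ is true everywhere and $\exists$ has its former meaning.
So, as in Lemma~\ref{lem:red}, all instances of $\chi(\fb)$ are false in this
frame.

\smallskip
$(\Rightarrow)$ Let $\fb\in X$, and define $\sigma$ by \eqref{unifier}. Suppose
that a point $w$ of some model satisfies the antecedent of $\chi(\fb)$ and
$\varepsilon(\fa)\wedge\neg\varepsilon(\fb)$. We must show that
$w\not\models\sigma(\AxP)$. Let $U$ be the set of points reachable from $w$ in at
most $d$ steps along $R\cup S$. All of them see the point named $n$ via $S$, so they
agree on every formula $\exists\varphi$. Hence one $\delta_j$ is true throughout
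$U$ and the others are false throughout $U$. For this $j$, the formulas
$\sigma(p_i)$ and $\sigma_j(p_i)$ agree on $U$. As $\AxP$ has depth $d$, it follows
that $\sigma(\AxP)$ and $\sigma_j(\AxP)$ agree at $w$, and the latter is false
there by \eqref{inst}. Thus $\sigma(\chi(\fb))\in\KH$.
\end{proof}

Remark~\ref{rem:one} applies to $\chi(\fb)$ without change, so one variable and
one nominal suffice.

\section{Conclusion}

We have reproved the two undecidability theorems of \cite{WZ} for the same ranges
of logics. The transitive frame enters only through the calculation
\eqref{count}, and the unifier only needs the syntactic identity \eqref{inst}. The
argument does rely on the universal modality, or on a nominal, to make all the
relevant points agree on the first missing configuration. It therefore does not
yield the undecidability of unification in $\K$, where Pawlowski \cite{Paw}
obtains such an agreement by other means.

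\end{document}
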